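\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stabilization of the Linearized Two-Fluid Channel:\\
A Short Proof by Shooting from the Unactuated Wall}
\author{Claude}
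\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jump in viscosity can destabilize the interface between two fluids driven through a channel. Krstic proved that Fredholm backstepping at the upper wall stabilizes the linearized periodic flow at every rate below a limit imposed by the mean flow, provided that surface tension is positive and the interface does not lie above the peak of the base profile. We give a short, self-contained proof under the same assumptions, with the same band of actuated wavenumbers and with a Fredholm transformation onto the same kind of target, a shifted Stokes system with a finite-rank damping. The high eigenvectors of the closed loop are found by integrating the plant from the unactuated wall with the wall vorticity of a Stokes eigenfunction. The finitely many others are inserted by basis exchange. The unactuated wavenumbers are handled by one energy estimate. The proof needs no spectral gap, no Riesz basis of the open loop, no estimate of wall coefficients, and no infinite products.
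\end{abstract}

\section{Introduction}

\subsection{Problem}

When two layers of unequal viscosity are pushed through a channel, long waves on their interface can grow however small the Reynolds number is \cite{Yih}. The control problem is to make the linearized flow and the interface decay at a prescribed rate using the two velocity components of one wall. Krstic solved it in \cite[Theorem 1]{K}, for positive surface tension, under a bound on the interface height, and for rates below the mean-flow limit. This paper gives a simpler proof of that theorem.

\subsection{Literature}

Fredholm backstepping was developed by Coron and L\"u \cite{CL14,CL15}, and abstract versions appear in \cite{BH,HL}. It was applied to one fluid in a channel in \cite{K1} and to two fluids in \cite{K}, which contains the only proof of the theorem known to us. That proof separates the Stokes eigenvalues through their characteristic determinant, builds Riesz bases for the plant before and after a pre-feedback, and bounds the wall coefficients of the adjoint modes from both sides. It then proves completeness of the design vectors with entire functions. A second asymptotic analysis locates the capillary eigenvalue at large wavenumber. The later Fredholm designs for convection \cite{KL} and for jets \cite{K2} also rest on the spacing of the open-loop spectrum and on wall coefficients.

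At a single wavenumber, decay alone follows from Fattorini's criterion and finite-dimensional pole placement \cite{Fat,BT}. That method moves finitely many eigenvalues, so it does not supply the transformation to the Stokes target from which the gains in \cite{K} are read.

\subsection{This Paper}

We construct the closed-loop eigenvectors directly and never locate the open-loop spectrum. The model, the target, and the theorem are those of \cite{K}. So is the idea of the controllability proof, Proposition \ref{prop:hautus}, which we carry out in weak form so that the adjoint transmission conditions need not be computed. No result of \cite{K} or \cite{K1} is assumed.

The other ingredients have these antecedents. Comparing solutions of two Cauchy problems at a large spectral parameter is classical for Sturm--Liouville equations \cite{PT}. Defining a feedback by its eigenvectors goes back to \cite{Moore}, and replacing them one at a time to \cite{KNV}. In \cite{Guo}, asymptotics of the high eigenvectors alone yield a Riesz basis. In \cite{KL}, analyticity and a small displacement of finitely many poles make a Fredholm transformation invertible, and the normal wall velocity is removed from the state by the projection we use. Subtracting a quasi-steady state is standard in singular perturbations \cite{KKO}. We use without proof only textbook facts on forms and semigroups \cite{Kato,TW}.

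\subsection{Contributions}

Three arguments replace the spectral analysis of \cite{K}.

\begin{itemize}
\item \emph{High modes by shooting.} At high frequency the plant and the target obey the same first-order system in $y$, up to a small error. Gronwall's inequality then gives a wall-driven plant mode within $O(1/n)$ of the $n$th Stokes mode (Lemma \ref{lem:shoot}).
\item \emph{Low modes by exchange.} The remaining eigenvectors enter a Riesz basis one at a time, so the transformation is invertible at every step and there is no completeness to prove (Lemma \ref{lem:exchange}). The same lemma stabilizes the mean flow.
\item \emph{Short waves by energy.} Once the creeping flow induced by the interface is subtracted, one inequality gives both uniform analyticity and the decay rate that fixes the actuated band (Lemma \ref{lem:tail}).
\end{itemize}

Section \ref{sec:main} states the theorem, Sections \ref{sec:high} and \ref{sec:design} treat one wavenumber, and Section \ref{sec:phys} assembles the channel.

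\section{Linearized Two-Fluid Channel}\label{sec:model}

The channel $0<y<1$ has streamwise period $L$. At equilibrium fluid 1 fills $(0,d)$ and fluid 2 fills $(d,1)$. Their densities and viscosities are $\rho_j,\mu_j>0$, the Reynolds number is $\Rey$, gravity is $G\ge0$, and surface tension is $\Sigma$. Let $\rho$ and $m$ be the step functions equal to $\rho_j$ and $m_j=\mu_j/\Rey$ in layer $j$. Primes denote $y$-derivatives taken layer by layer, $\int$ is the sum of the integrals over the layers, and $[f]=f(d-)-f(d+)$. Sobolev norms are also taken layer by layer, and $\Re$ is the real part.

With $M=\mu_2/\mu_1$, the base profile $U$ is given on the two layers by
\begin{equation}\label{eq:base}
U_1=4y(G_0-y),\qquad U_2=\frac4M(1-y)(1+y-G_0),\qquad G_0=\frac{1-(1-M)d^2}{1-(1-M)d}.
\end{equation}
It is continuous, and we write $U_I=U(d)$. For a wavenumber $k\in\mathbb Z/L$, $k\ne0$, put
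\[
\beta=2\pi k,\qquad \alpha=|\beta|,\qquad s=(\rho_1-\rho_2)G+\alpha^2\Sigma .
\]
Let $u,v,p,\eta$ be the Fourier coefficients of the perturbations of the two velocities, the pressure, and the interface height. Incompressibility gives $u=iv'/\beta$. With $P=\alpha^2p$, the linearized equations are
\begin{subequations}\label{eq:plant}
\begin{gather}
\theta=m(v''-\alpha^2v),\label{eq:theta}\\
\theta'-P=\rho(\dot v'+i\beta Uv'-i\beta U'v),\label{eq:mx}\\
\alpha^2\theta-P'=\alpha^2\rho(\dot v+i\beta Uv),\label{eq:my}\\
[\theta]=-2\alpha^2[m]v(d),\qquad [P]=2\alpha^2[mv']+\alpha^2s\eta,\label{eq:stress}\\
v(0)=v'(0)=0,\qquad [v]=0,\qquad [v']=i\beta[U']\eta,\label{eq:ess}\\
\dot\eta=-i\beta U_I\eta+v(d),\label{eq:kin}\\
\Gamma(v,\eta):=\big(v(1),\,iv'(1)/\beta\big)=(V_c,U_c).\label{eq:wall}
\end{gather}
\end{subequations}
Here \eqref{eq:mx}--\eqref{eq:my} are the momentum equations, \eqref{eq:stress} is the stress balance, and $V_c,U_c$ are the inputs. Eliminating $\theta$ and $P$ gives the Orr--Sommerfeld form \cite[(2.7)]{K}.

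At $k=0$ we have $v=0$ and $\eta=0$, and the flux is held fixed by a scalar multiplier $P_0(t)$:
\begin{equation}\label{eq:mean}
\rho\dot u=mu''-P_0,\qquad \textstyle\int u=0,\qquad [u]=[mu']=0,\qquad u(0)=0,\quad u(1)=U_c.
\end{equation}

\section{Controller and Main Result}\label{sec:main}

\subsection{Target, transformation, and theorem}

\begin{definition}[State spaces]
For $k\ne0$, let $\cH'_k$ consist of the pairs $x=(v,\eta)\in H^1(0,1)\times\C$ with $v(0)=0$, and let $\cH_k=H^1_0(0,1)\times\C$. The inner product of $x$ with $\psi=(\phi,\chi)$ is
\[
\ip x\psi_k=\int\rho\,(v'\bar\phi'+\alpha^2v\bar\phi)+\alpha^2\varpi\,\eta\bar\chi,\qquad \varpi=1+|\rho_1-\rho_2|G+\alpha^2\Sigma .
\]
We identify $v$ with $(v,0)$. Let $\cH_0$ be the space of $u\in L^2(0,1)$ with $\int u=0$, normed by $\|u\|_0^2=\int\rho|u|^2$. The physical space $X$ consists of the sequences $x_0\in\cH_0$, $x_k\in\cH'_k$ with finite energy
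\[
\|x\|_X^2=\|x_0\|_0^2+\sum_{k\ne0}\alpha^{-2}\|x_k\|_k^2=\sum_k\Big(\int\rho\,(|u_k|^2+|v_k|^2)+\varpi|\eta_k|^2\Big).
\]
\end{definition}

\begin{definition}[Mean-flow limit]\label{def:qmean}
Let $A_0$ be the operator of \eqref{eq:mean} on $\cH_0$ at $U_c=0$. Then $q_{\rm mean}$ is the infimum of $-\sigma$ over the eigenvalues $\sigma$ of $A_0$ that have an eigenfunction with $u'(1)=0$, and $+\infty$ if there are none.
\end{definition}

\begin{assumption}[Surface tension]\label{ass:sigma}
$\Sigma>0$.
\end{assumption}

\begin{assumption}[Interface height]\label{ass:d}
$d\le1/(1+\sqrt M)$.
\end{assumption}

Since $U_1'(d)$ has the sign of $(1-d)^2-Md^2$ and $U_1''=-8$, Assumption \ref{ass:d} implies $U\le U_I$ on $(0,d)$.

The target is built on the viscous form
\[
\fs(v,\phi)=\int m\Big((v''+\alpha^2v)\overline{(\phi''+\alpha^2\phi)}+4\alpha^2v'\bar\phi'\Big).
\]
For $\phi\in H^2_0(0,1)$, integration by parts and $|\phi(d)|^2\le2\|\phi\|_{L^2}\|\phi'\|_{L^2}$ give
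\begin{equation}\label{eq:coer}
\fs(\phi,\phi)\ge\min_jm_j\int\big(|\phi''|^2+2\alpha^2|\phi'|^2+\alpha^4|\phi|^2\big)\ge c\alpha^2\|\phi\|_k^2,\qquad
\|\phi\|_k^2\ge c\alpha|\phi(d)|^2,
\end{equation}
with $c>0$ independent of $k$. Hence $-\fs$, with domain $H^2_0$, defines a negative self-adjoint operator $S$ on $H^1_0$ with compact resolvent, the two-fluid Stokes operator. Let $(e_n)_{n\ge1}$ be an orthonormal eigenbasis, $Se_n=-b_n^2e_n$ with $0<b_1\le b_2\le\cdots$, and let $e_0$ be the unit vector of $\cH_k$ along $(0,1)$. The target is
\begin{equation}\label{eq:target}
\frac d{dt}(w,\xi)=\big((S-q)w,\ -(i\beta U_I+q)\xi\big)-E(w,\xi),\qquad E=\sum_{n=0}^N\epsilon_n\ip\cdot{e_n}_ke_n,
\end{equation}
with $N$ finite and $0<\epsilon_n<1$. It is diagonal in the basis $(e_n)_{n\ge0}$ and generates an analytic semigroup of norm at most $e^{-qt}$. The transformation $(w,\xi)=\cT(v,\eta)$ has the form
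\begin{equation}\label{eq:fred}
w(y)=v(y)-\int f(y,\zeta)v(\zeta)\,d\zeta-g(y)\eta,\qquad \xi=\eta-\int h(\zeta)v(\zeta)\,d\zeta .
\end{equation}
As in \cite[Theorem 1]{K1}, on which \cite{K} builds, an integral in $\zeta$ stands for the action of a bounded linear functional on $v\in H^1$.

\begin{theorem}[Feedback at one wall gives every rate below the mean-flow limit]\label{thm:main}
Let $\mu_j,\rho_j,\Rey,L>0$, let Assumptions \ref{ass:sigma} and \ref{ass:d} hold, and let $0<q<q_{\rm mean}$. There is $K_0>0$, depending only on $\mu_j,\rho_j,d,\Rey,G,\Sigma$, such that the following holds with
\begin{equation}\label{eq:K}
K=\max\Big\{K_0,\ \frac{2q(\mu_1+\mu_2)}{\pi\,\Rey\,\Sigma}\Big\}.
\end{equation}
There are bounded linear maps $F_k=(K_V,F^U_k):\cH'_k\to\C^2$ for $0<|k|<K$, with $F_{-k}\bar x=\overline{F_kx}$, and $F_0:\cH_0\to\C$, for which \eqref{eq:plant}--\eqref{eq:mean} under the feedback
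\[
(V_c,U_c)=F_kx_k\quad(0<|k|<K),\qquad U_c=F_0x_0\quad(k=0),\qquad V_c=U_c=0\quad(|k|\ge K)
\]
has these properties.
\begin{enumerate}
\item[(i)] \emph{Well-posedness.} The closed loop generates an analytic semigroup on the closed subspace $X_F\subset X$ where $v_k(1)=V_c(k)$ for all $k\ne0$. Each datum in $X_F$ has a unique solution in $C([0,\infty);X)\cap C^1((0,\infty);X)$. The solution is real for real data, and for $t>0$ its pressure is square integrable over both layers.
\item[(ii)] \emph{Decay.} $\|x(t)\|_X\le Ce^{-qt}\|x(0)\|_X$ for $t\ge0$, with $C$ depending on the physical parameters, $L$, and $q$.
\item[(iii)] \emph{Fredholm form.} For $0<|k|<K$, an isomorphism $\cT$ of the form \eqref{eq:fred}, from $\cH^F_k=\{x\in\cH'_k:v(1)=K_Vx\}$ onto $\cH_k$, carries the closed loop to a target \eqref{eq:target}. The gains are wall traces of its kernels,
\begin{equation}\label{eq:gains}
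V_c=\int f(1,\zeta)v(\zeta)\,d\zeta+g(1)\eta,\qquad
U_c=\frac i{2\pi k}\Big(\int\partial_yf(1,\zeta)v(\zeta)\,d\zeta+g'(1)\eta\Big),
\end{equation}
and $K_V$ is a combination of finitely many modal coordinates.
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Theorem 1]{K}, with the kernels of the two layers written as one. The profiles $a_1,a_2,a_0$ there correspond to $f(1,\cdot)$ and $g(1)$. The target reached in \cite[Section 6]{K} also contains a finite-rank term $E$, and has a nonresonant shift $Q\ge q$ where ours has $q$. The statement in \cite{K} further records that $K_V$ is computed first, from Heymann's lemma. We dispense with that step of the construction. Both gains come from one basis, and they need not coincide with those of \cite{K}.
\end{remark}

\subsection{State-space form and controllability from the wall}

Fix $k\ne0$. Let $\cV$ be the set of $x\in\cH'_k$ such that $v$ is $H^2$ on each layer and \eqref{eq:ess} holds, and let $\cV_0=\cV\cap\ker\Gamma$. For $x\in\cV$ and $\psi=(\phi,\chi)\in H^2_0\times\C$, put
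\begin{align*}
\ft(v,\phi)&=i\beta\int\rho\big(U(v'\bar\phi'+\alpha^2v\bar\phi)-U'v\bar\phi'\big),\\
\fa(x,\psi)&=\fs(v,\phi)+\ft(v,\phi)+\alpha^2s\eta\bar\phi(d)+\alpha^2\varpi\big(i\beta U_I\eta-v(d)\big)\bar\chi .
\end{align*}
On $H^1_0$ we have $\ft(v,\phi)=\ip{Tv}\phi_k$ for an operator $T$ with $\|T\|\le C(1+\alpha)$, where $C$ is independent of $k$. The following lemma is an integration by parts, written out in Appendix \ref{app}.

\begin{lemma}[Weak form is equivalent to the plant and controls the pressure]\label{lem:weak}
Let $x\in\cV$ and $\dot x\in\cH'_k$. Equations \eqref{eq:theta}--\eqref{eq:stress} hold for some $P$ if and only if
\begin{equation}\label{eq:weak}
\ip{\dot x}\psi_k+\fa(x,\psi)=0
\end{equation}
for all $\psi=(\phi,0)$ with $\phi\in H^2_0$. In that case, with $C$ independent of $k$,
\begin{equation}\label{eq:pressure}
\|P\|_{L^2}\le C(1+\alpha)^4\big(\|v\|_{H^2}+\|\dot v\|_{H^1}\big).
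\end{equation}
The same holds with $U$ replaced by $0$.
\end{lemma}

The choice $\psi=(0,1)$ in \eqref{eq:weak} gives \eqref{eq:kin}. The plant is therefore \eqref{eq:weak} for all $\psi\in H^2_0\times\C$, together with \eqref{eq:wall}. Let $A$ be its operator on $\cH_k$ at zero input: $D(A)$ consists of the $x\in\cV_0$ for which some $\dot x\in\cH_k$ satisfies \eqref{eq:weak} for all $\psi$, and $Ax=\dot x$.

By \eqref{eq:coer} and the Riesz representation theorem, there is exactly one $v_*$ with
\begin{equation}\label{eq:vstar}
(v_*,1)\in\cV_0,\qquad \fs(v_*,\phi)=-\alpha^2s\,\bar\phi(d)\quad(\phi\in H^2_0).
\end{equation}
It is the creeping flow induced by a unit displacement of the interface.

\begin{proposition}[Subtracting the creeping flow leaves a bounded perturbation of Stokes]\label{prop:gen}
In the variables $\hat v=v-\eta v_*$ and $\eta$, the equation $\dot x=Ax$ reads
\begin{equation}\label{eq:hat}
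\dot\eta=\big(v_*(d)-i\beta U_I\big)\eta+\hat v(d),\qquad
\dot{\hat v}=S\hat v-\dot\eta\,v_*-T(\hat v+\eta v_*),
\end{equation}
with domain $D(S)\times\C$. The operator $A$ has compact resolvent and generates an analytic semigroup. Moreover $D(A^*)=D(S)\times\C$, and $\ip x{A^*\psi}_k=-\fa(x,\psi)$ for $x\in\cV_0$ and $\psi\in D(A^*)$.
\end{proposition}

\begin{proof}
The automorphism $\Theta(\hat v,\eta)=(\hat v+\eta v_*,\eta)$ of $\cH_k$ maps $H^2_0\times\C$ onto $\cV_0$. By \eqref{eq:vstar}, for $x=\Theta\hat x\in\cV_0$,
\[
-\fa(x,\psi)=-\fs(\hat v,\phi)+\ip{W\hat x}\psi_k,\qquad W\hat x:=\big(-Tv,\ v(d)-i\beta U_I\eta\big),
\]
and $W$ is bounded on $\cH_k$. Thus $A\Theta=(S\oplus0)+W$. Applying $\Theta^{-1}$ gives \eqref{eq:hat}, which is a bounded perturbation of $S\oplus0$. Taking adjoints gives $\Theta^*A^*=(S\oplus0)+W^*$, and with it the last assertion.
\end{proof}

To include the inputs $c=(V_c,U_c)$, let $\Pi$ be the orthogonal projection of $\cH'_k$ onto $\cH_k$. Choose a linear lift $\Lambda c=(\ell_c,0)$, with $\ell_c$ smooth and supported in $(d,1]$, such that $\Gamma\Lambda c=c$. One integration by parts shows that $\fa(\Lambda c,\psi)=-\ip{\Lambda_1c}\psi_k$ for some $\Lambda_1c\in\cH_k$. The plant then says that $x-\Lambda c\in D(A)$ and $\Pi\dot x=A(x-\Lambda c)+\Lambda_1c$. Equivalently,
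\begin{equation}\label{eq:AB}
\dot z=Az+Bc,\qquad x=z+(I-\Pi)\Lambda c,\qquad\text{where } z=\Pi x,\quad B=\Lambda_1-A\Pi\Lambda .
\end{equation}
The term $(I-\Pi)\Lambda c$ depends only on $V_c$. As usual \cite[Section 2.10]{TW}, $A$ is extended to a map from $\cH_k$ into the dual $D(A^*)'$, and $Az\in\cH_k$ exactly when $z\in D(A)$. So $B$ takes values in $D(A^*)'$, and $B^*$ is defined on $D(A^*)$.

\begin{proposition}[No adjoint mode is hidden from the wall]\label{prop:hautus}
Under Assumption \ref{ass:d}, if $A^*\psi=\bar\lambda\psi$ and $B^*\psi=0$, then $\psi=0$.
\end{proposition}

\begin{proof}
Write $\psi=(\phi,\chi)\in H^2_0\times\C$. The identity
\begin{equation}\label{eq:adj}
\lambda\ip x\psi_k+\fa(x,\psi)=0
\end{equation}
holds for $x\in\cV_0$ by Proposition \ref{prop:gen}, and for $x=\Lambda c$ because $B^*\psi=0$. Hence it holds on all of $\cV$.

Take $\eta=0$ and $v$ smooth. Supports inside one layer show that $\phi$ solves there a regular homogeneous linear equation of order four, so $\phi$ is smooth on each closed layer. Supports in $(d,1]$ then leave only the boundary term $m_2(v'\bar\phi''-v\bar\phi''')(1)$. All four Cauchy data of $\phi$ at $y=1$ therefore vanish. So $\phi=0$ on $[d,1]$, and $\phi(d)=\phi'(d)=0$.

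If $\chi=0$, the same argument at the end $y=d$ of the lower layer gives $\phi=0$, as required.

Suppose $\chi\ne0$. Take $x\in\cV$ with $\eta=1$ and $v=0$ on $(0,d)$, the jump of $v'$ being supplied by the upper layer. Then \eqref{eq:adj} gives $\lambda=-i\beta U_I$. Next take $x=(\phi,0)$. Since $\Re\int_0^dU'\phi\bar\phi'=4\int_0^d|\phi|^2$, the imaginary part of \eqref{eq:adj} yields
\[
\int_0^d(U_I-U)\big(|\phi'|^2+\alpha^2|\phi|^2\big)+4\int_0^d|\phi|^2=0,
\]
which is the identity \cite[(3.14)]{K}. As $U\le U_I$ on $(0,d)$, we get $\phi=0$. But then \eqref{eq:adj} with $\eta=0$ and $v(d)\ne0$ gives $\chi=0$, a contradiction.
\end{proof}

\section{High Modes by Shooting}\label{sec:high}

In this section $k\ne0$ and $q$ are fixed, and constants may depend on them.

\begin{lemma}[Each high Stokes mode has a wall-driven plant mode nearby]\label{lem:shoot}
For all large $n$ there are $z_n=(v_n,\eta_n)\in\cV\cap\cH_k$ and $c_n=\Gamma z_n\in\{0\}\times\C$ such that
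\[
Az_n+Bc_n=-(b_n^2+q)z_n,\qquad \|v_n-e_n\|_{W^{1,\infty}}+|\eta_n|+|c_n|\le C/n .
\]
\end{lemma}

\begin{proof}
For large $b>0$, consider two versions of \eqref{eq:theta}--\eqref{eq:ess}:
\begin{enumerate}
\item[(P)] $\partial_t$ is replaced by $\lambda=-b^2-q$, and $\eta=v(d)/(\lambda+i\beta U_I)$, as \eqref{eq:kin} requires;
\item[(S)] $\partial_t$ is replaced by $-b^2$, and $U$ and $\eta$ are replaced by $0$.
\end{enumerate}
Each is a first-order linear system for $(v,v',\theta,P)$, whose values at $d+$ are determined by those at $d-$. Each therefore has exactly one solution with $(\theta,P)(0)=b\,(\tau_1,\tau_2)$, for any $\tau\in\C^2$.

\emph{Common limit.} Use the unknowns
\[
Y_1=v'-\frac P{\rho b^2},\qquad Y_2=\frac\theta b,\qquad Y_3=\frac\theta b+\rho bv,\qquad Y_4=\frac Pb,
\]
so that $v=(Y_3-Y_2)/(\rho b)$, $v'=Y_1+Y_4/(\rho b)$, and $\eta=O(|Y(d-)|/b^3)$. Substitution shows that in both problems, up to errors $O(|Y|/b)$,
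\begin{equation}\label{eq:limit}
\begin{gathered}
Y_1'=\frac bmY_2,\qquad Y_2'=-\rho bY_1,\qquad Y_3'=Y_4,\qquad Y_4'=\alpha^2Y_3,\\
[Y_1]=[Y_2]=[Y_4]=[(Y_3-Y_2)/\rho]=0 .
\end{gathered}
\end{equation}
The propagator of \eqref{eq:limit} is bounded uniformly in $b$. Indeed, $\rho|Y_1|^2+|Y_2|^2/m$ is constant on each layer, and the other two equations and the jump conditions do not contain $b$. Let $Y^{\rm I}$ and $Y^{\rm II}$ solve \eqref{eq:limit} exactly, starting from $(0,1,1,0)$ and $(0,0,0,1)$ at $y=0$. Duhamel's formula and Gronwall's inequality, applied on one layer and then on the other, give for both (P) and (S)
\begin{equation}\label{eq:close}
Y=\tau_1Y^{\rm I}+\tau_2Y^{\rm II}+O(|\tau|/b)\qquad\text{uniformly in }y .
\end{equation}

\emph{Upper wall.} We have $Y^{\rm II}_1=Y^{\rm II}_2=0$. The other two components of $Y^{\rm II}$ are independent of $b$ and positive for $y>0$. With $\delta=Y^{\rm II}_3(1)>0$ and the bounded number $r_b=(Y^{\rm I}_3-Y^{\rm I}_2)(1)$, linearity in $\tau$ gives
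\[
\rho_2b\,v(1)=\big(r_b+O(1/b)\big)\tau_1+\big(\delta+O(1/b)\big)\tau_2 .
\]
In either problem, then, $v(1)=0$ is equivalent to one relation of the form
\begin{equation}\label{eq:tau}
\tau_2=\big(-r_b/\delta+O(1/b)\big)\tau_1 .
\end{equation}

\emph{Matching.} Let $b=b_n$. By Lemma \ref{lem:weak}, $e_n$ solves (S), and $e_n(1)=0$. By \eqref{eq:close} and \eqref{eq:tau}, on $(0,d)$,
\[
e_n'(y)=\tau_1\Big((\rho_1m_1)^{-1/2}\sin\big(by\sqrt{\rho_1/m_1}\big)+O(1/b)\Big),
\]
so $\|e_n\|_k=1$ forces $|\tau_1|\le C$. Let $z_n$ be the solution of (P) with this same $\tau_1$ and with $v_n(1)=0$. By \eqref{eq:close} and \eqref{eq:tau}, the vectors $Y$ of $z_n$ and of $e_n$ differ by $O(1/b)$. Thus $v_n-e_n$, its derivative, and $\eta_n$ are $O(1/b)$. So is $c_n$, because $e_n'(1)=0$. The equation for $z_n$ follows from \eqref{eq:AB}.

Finally, $b_n\ge cn$. For $\phi\in H^2_0$ we have $\phi'\in H^1_0$ and $\fs(\phi,\phi)/\|\phi\|_k^2\ge c\|\phi''\|_{L^2}^2/\|\phi'\|_{L^2}^2$. The min--max principle therefore bounds $b_n^2$ below by a multiple of the Dirichlet eigenvalue $n^2\pi^2$.
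\end{proof}

\section{Fredholm Design}\label{sec:design}

\subsection{Low modes by exchange}

\begin{lemma}[Finitely many exchanges complete the design]\label{lem:exchange}
Let $A$ have compact resolvent and generate a $C_0$-semigroup on a Hilbert space $H$ with orthonormal basis $(e_n)_{n\ge0}$. Let $B:\C^r\to D(A^*)'$ be linear, and let $\lambda_n\in\C$ satisfy $\sup_n\Re\lambda_n<\infty$. Suppose that pairs $(z_n,c_n)\in H\times\C^r$ are given for $n>N\ge0$, with
\begin{equation}\label{eq:given}
Az_n+Bc_n=\lambda_nz_n,\qquad \sum_{n>N}\|z_n-e_n\|^2<1,\qquad \sum_{n>N}|c_n|^2<\infty .
\end{equation}
Suppose also that $B^*\psi\ne0$ for every eigenvector $\psi$ of $A^*$ orthogonal to all these $z_n$.

Then there are $\epsilon_n\in(0,1)$ and $(z_n,c_n)$ for $0\le n\le N$ such that $R:e_n\mapsto z_n$ is an automorphism of $H$ with $\ip{R^{-1}e_0}{e_0}=1$, and the bounded feedback $Fz=\sum_n\ip{R^{-1}z}{e_n}c_n$ satisfies
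\[
A+BF=R\tilde AR^{-1},\qquad \tilde A=\operatorname{diag}(\lambda_n-\epsilon_n).
\]
Here $\epsilon_n=0$ for $n>N$, and $A+BF$ has domain $\{z\in H:Az+BFz\in H\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:given}, the map that fixes $e_0,\dots,e_N$ and sends $e_n$ to $z_n$ for $n>N$ differs from $I$ by an operator of norm less than one. So
\begin{equation}\label{eq:start}
e_0,\dots,e_N,z_{N+1},z_{N+2},\dots
\end{equation}
is a Riesz basis. The function $D_\lambda=(\lambda-A)^{-1}B:\C^r\to H$ is holomorphic on $\C\setminus\sigma(A)$, which is connected since $\sigma(A)$ is discrete. The vector $z=D_\lambda c$ solves $Az+Bc=\lambda z$.

\emph{Supply of vectors.} Let $\cM$ be the closed span of the $z_n$, $n>N$, and of all $D_\lambda c$. We claim that $\cM=H$. Fix a real $\nu\notin\sigma(A)$ with $\nu>\sup_n\Re\lambda_n$. If $Az+Bc=\lambda z$ and $\lambda\ne\nu$, then
\[
(\nu-A)^{-1}z=\frac{z-D_\nu c}{\nu-\lambda}.
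\]
By continuity the vectors $D_\nu c$ may be omitted from the spanning set, so $(\nu-A)^{-1}$ preserves $\cM$. Its adjoint preserves $\cM^\perp$, which has finite dimension by \eqref{eq:start}. If $\cM^\perp\ne0$, it contains an eigenvector $\psi$ of $(\nu-A^*)^{-1}$, hence of $A^*$. Then $0=D_\nu^*\psi=B^*(\nu-A^*)^{-1}\psi$ gives $B^*\psi=0$, contrary to the hypothesis.

\emph{Exchange.} Start from \eqref{eq:start} and do the following for $j=N,\dots,0$. Let $\psi$ be the vector dual to $e_j$ in the current basis. It is nonzero and orthogonal to $z_n$ for $n>N$. Since $\cM=H$, the holomorphic function $\lambda\mapsto\ip{D_\lambda c}\psi$ is not identically zero for some $c$. It is therefore nonzero at some $\lambda=\lambda_j-\epsilon_j\notin\sigma(A)$ with $0<\epsilon_j<1$. Scale $c$ to $c_j$ so that $z_j:=D_\lambda c_j$ has $\ip{z_j}\psi=1$, and replace $e_j$ by $z_j$.

The replacement is effected by $I+\ip\cdot\psi(z_j-e_j)$, which is invertible because $\ip{z_j-e_j}\psi=0$. So the new family is a Riesz basis, and in it $\psi$ is dual to $z_j$. After the last step $R$ is an automorphism, and $\ip{R^{-1}e_0}{e_0}=\ip{e_0}\psi=1$.

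\emph{Closed loop.} $F$ is bounded because $(c_n)$ is square summable. For fixed $\nu_0$ we have $D_\nu=(\nu_0-A)(\nu-A)^{-1}D_{\nu_0}$, and $(\nu_0-A)(\nu-A)^{-1}\to0$ strongly as $\nu\to+\infty$. Since $D_{\nu_0}$ has finite rank, $\|D_\nu F\|<1$ for large $\nu$. The equation $(\nu-A-BF)z=z^0$ is equivalent to $z=D_\nu Fz+(\nu-A)^{-1}z^0$, so $\nu-A-BF$ has a bounded inverse. As $Fz_n=c_n$, each $z_n$ is an eigenvector of $A+BF$ with eigenvalue $\lambda_n-\epsilon_n$. Hence $(\nu-A-BF)^{-1}R=R(\nu-\tilde A)^{-1}$ on every $e_n$, and so on $H$. This is the stated similarity, domains included.
\end{proof}

\subsection{Transformation and gains}

\begin{proposition}[Closed loop at one wavenumber is equivalent to the target]\label{prop:band}
Under Assumption \ref{ass:d}, for every $k\ne0$ and $q>0$ there is a bounded $F_k:\cH'_k\to\C^2$ with the properties in Theorem \ref{thm:main}(iii).
\end{proposition}

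\begin{proof}
Put $\lambda_0=-i\beta U_I-q$ and $\lambda_n=-b_n^2-q$ for $n\ge1$. By Propositions \ref{prop:gen} and \ref{prop:hautus} and Lemma \ref{lem:shoot}, Lemma \ref{lem:exchange} applies to \eqref{eq:AB} once $N$ is large. Set $F_k=F\Pi$. Then $\Pi:\cH^F_k\to\cH_k$ is an isomorphism with inverse $I+(I-\Pi)\Lambda F$. By \eqref{eq:AB} it carries the closed loop to $\dot z=(A+BF)z$. So $\cT=R^{-1}\Pi$ carries the closed loop to \eqref{eq:target}.

It remains to read off the kernels. Let $X_n=z_n+(I-\Pi)\Lambda c_n$ be the closed-loop eigenvectors in $\cH^F_k$. They lie in $\cV$, satisfy $\Gamma X_n=c_n$, and equal $z_n$ for $n>N$. Their coordinate functionals $\omega_n(x)=\ip{R^{-1}\Pi x}{e_n}_k$ are defined on all of $\cH'_k$. For $x\in\cH^F_k$ we have $x=\sum_n\omega_n(x)X_n$, so
\[
\cT x=x-\cK x,\qquad \cK x:=\sum_n\omega_n(x)(X_n-e_n).
\]
By Lemma \ref{lem:shoot} and the Cauchy--Schwarz inequality, the first component of this series converges in $C^1$ on each closed layer, with norm at most $C\|x\|_k$, for every $x\in\cH'_k$. Its value at $y$ is a bounded functional of $(v,\eta)$, which defines $f(y,\cdot)$ and $g(y)$. The second component defines $h$. It has no term in $\eta$, because $\ip{\cK e_0}{e_0}_k=\ip{e_0-R^{-1}e_0}{e_0}_k=0$. This proves \eqref{eq:fred}.

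Since $\Gamma e_n=0$, termwise evaluation gives $\Gamma\cK x=\sum_n\omega_n(x)c_n=F_kx$, which is \eqref{eq:gains}. The first entry of $c_n$ vanishes for $n>N$, so $K_V$ is a combination of $\omega_0,\dots,\omega_N$.
\end{proof}

\section{Closed Loop on the Whole Channel}\label{sec:phys}

\subsection{Unactuated wavenumbers}

We now write $A_k$ for $A$. Constants in this subsection depend only on $\mu_j,\rho_j,d,\Rey,G,\Sigma$. Put
\[
\kappa=\frac{\Sigma}{4(m_1+m_2)}=\frac{\Rey\,\Sigma}{4(\mu_1+\mu_2)} .
\]

\begin{lemma}[Capillarity damps all short waves uniformly]\label{lem:tail}
Under Assumption \ref{ass:sigma} there are $K_0$ and $C$ such that for $|k|\ge K_0$ the semigroups $e^{tA_k}$ are analytic and uniformly bounded on a common sector. For $t>0$ and $x=(v,\eta)\in D(A_k)$,
\begin{equation}\label{eq:tail}
\|e^{tA_k}\|\le Ce^{-\kappa\alpha t},\qquad
\|A_ke^{tA_k}\|\le\frac Cte^{-\kappa\alpha t/2},\qquad
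\|v\|_{H^2}^2\le C\|A_kx\|_k\|x\|_k .
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $\alpha$ is large.

\emph{Response to a point force.} Let $\varphi\in H^2_0$ solve $\fs(\varphi,\phi)=\bar\phi(d)$ for all $\phi\in H^2_0$. By the Cauchy--Schwarz inequality and \eqref{eq:coer},
\[
\varphi(d)=\fs(\varphi,\varphi)=\max_{0\ne\phi\in H^2_0}\frac{|\phi(d)|^2}{\fs(\phi,\phi)}\le C\alpha^{-3}.
\]
For $\Phi(r)=(1+|r|)e^{-|r|}$ we have
\[
\int_0^\infty\big(|\Phi''+\Phi|^2+4|\Phi'|^2\big)\,dr=8\int_0^\infty r^2e^{-2r}\,dr=2 .
\]
Multiply $\Phi$ by a wide even cutoff, so that it has compact support, $\Phi(0)=1$, and the first integral is at most $5/2$. The trial function $\phi=\Phi(\alpha(y-d))$ then gives
\[
\varphi(d)\ge\frac2{5(m_1+m_2)\alpha^3}.
\]

\emph{Size of the creeping flow.} Let $\ell=i\beta[U'](y-d)\Phi(\alpha(y-d))$ for $y<d$ and $\ell=0$ for $y\ge d$. Then $(\ell,1)\in\cV_0$ and $\ell(d)=0$. By scaling, $\fs(\ell,\ell)+\alpha^2\|\ell\|_k^2\le C\alpha^3$. We have
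\[
v_*=\ell+\ell_0-\alpha^2s\varphi,
\]
where $\ell_0\in H^2_0$ solves $\fs(\ell_0,\phi)=-\fs(\ell,\phi)$ for all $\phi\in H^2_0$. Thus $\fs(\ell_0,\ell_0)\le\fs(\ell,\ell)\le C\alpha^3$, and $|\ell_0(d)|\le C$ by \eqref{eq:coer}. Since $s=\Sigma\alpha^2+O(1)$, the lower bound above gives $\alpha^2s\varphi(d)\ge\frac85\kappa\alpha-C$. Therefore
\begin{equation}\label{eq:sizes}
\Re v_*(d)\le-\tfrac32\kappa\alpha,\qquad |v_*(d)|\le C\alpha,\qquad \fs(v_*,v_*)+\alpha^2\|v_*\|_k^2\le C\alpha^5 .
\end{equation}

\emph{Energy.} Put $\hat\eta=\varepsilon\alpha^2\eta$, with $\varepsilon\in(0,1)$ to be fixed. Let $\hat A$ be the operator of \eqref{eq:hat} acting on $\hat x=(\hat v,\hat\eta)$, and set
\[
\|\hat x\|^2=\|\hat v\|_k^2+|\hat\eta|^2,\qquad \cE=\fs(\hat v,\hat v)+\tfrac32\kappa\alpha|\hat\eta|^2 .
\]
For fixed $\varepsilon$, the norms $\|\hat x\|$ and $\|x\|_k$ are equivalent uniformly in $k$, by \eqref{eq:sizes} and $\alpha^2\varpi\asymp\alpha^4$. By \eqref{eq:coer} and \eqref{eq:sizes}, the coupling terms of \eqref{eq:hat} satisfy
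\[
|\varepsilon\alpha^2\hat v(d)|\le C\varepsilon\alpha^{3/2}\|\hat v\|_k,\qquad
\|\dot\eta v_*+T(\hat v+\eta v_*)\|_k\le C\big(\alpha\|\hat v\|_k+\varepsilon^{-1}\alpha^{1/2}|\hat\eta|\big),
\]
with $C$ independent of $\varepsilon$. Both $\alpha^2\|\hat v\|_k^2$ and $\alpha^{3/2}\|\hat v\|_k|\hat\eta|$ are at most $C\cE$. Hence
\[
\Big|\ip{\hat A\hat x}{\hat x}+\fs(\hat v,\hat v)-\big(v_*(d)-i\beta U_I\big)|\hat\eta|^2\Big|\le C\Big(\varepsilon+\frac1{\varepsilon\alpha}\Big)\cE .
\]
Fix $\varepsilon$ small and then $K_0$ large, so that the right side is at most $\cE/3$ and $\frac23\cE\ge\kappa\alpha\|\hat x\|^2$. By \eqref{eq:sizes},
\begin{equation}\label{eq:range}
-\Re\ip{\hat A\hat x}{\hat x}\ge\tfrac23\cE\ge\kappa\alpha\|\hat x\|^2,\qquad |\ip{\hat A\hat x}{\hat x}|\le C\cE .
\end{equation}

\emph{Consequences.} The first inequality gives $\|e^{t\hat A}\|\le e^{-\kappa\alpha t}$. Together the two place the numerical range of $-\hat A$ in a sector $|\arg\lambda|\le\vartheta<\pi/2$ independent of $k$. A generator with this property has a semigroup that is analytic and contractive for $|\arg t|<\pi/2-\vartheta$ \cite[Theorem IX.1.24]{Kato}. Cauchy's estimate gives $\|\hat Ae^{t\hat A}\|\le C/t$, and splitting $t$ into halves gives the second bound in \eqref{eq:tail}. Lastly, $\|v\|_{H^2}^2\le C(\fs(v,v)+\alpha^2\|v\|_k^2)\le C\cE$ by \eqref{eq:coer} and \eqref{eq:sizes}, so \eqref{eq:range} gives the third.
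\end{proof}

\subsection{Mean flow}

\begin{lemma}[Mean flow admits every rate below its limit]\label{lem:mean}
For $0<q<q_{\rm mean}$ there is a bounded real functional $F_0$ on $\cH_0$ such that \eqref{eq:mean} with $U_c=F_0u$ generates an analytic semigroup of norm at most $Ce^{-qt}$.
\end{lemma}

\begin{proof}
$A_0$ is the self-adjoint operator of the form $-\int mu'\bar\phi'$ on $H^1_0\cap\cH_0$. It has compact resolvent and a real orthonormal eigenbasis $(e_n)_{n\ge0}$, with eigenvalues $\sigma_n$ decreasing to $-\infty$. Subtract from $u$ the lift $U_c\ell$, where $\ell$ is real, smooth, supported in $(d,1]$, and has $\int\ell=0$ and $\ell(1)=1$. As in \eqref{eq:AB}, this turns \eqref{eq:mean} into $\dot u=A_0u+B_0U_c$. Two integrations by parts give $B_0^*\psi=\int m(\ell''\psi-\ell\psi'')=-m_2\psi'(1)$.

If $\sigma_0\le-q$, take $F_0=0$. Otherwise let $N$ be the last index with $\sigma_N>-q$. Put $\lambda_n=\min\{\sigma_n,-q\}$, and $(z_n,c_n)=(e_n,0)$ for $n>N$. An eigenvector orthogonal to these $z_n$ has eigenvalue above $-q>-q_{\rm mean}$, so $B_0^*$ does not annihilate it, by Definition \ref{def:qmean}. Lemma \ref{lem:exchange} now makes the closed loop similar to a self-adjoint operator bounded above by $-q$. All data are real, so the exchanges produce real $z_n,c_n$ and a real $F_0$.
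\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $K_0$ from Lemma \ref{lem:tail} and $F_0$ from Lemma \ref{lem:mean}. For $0<k<K$, take $F_k$ from Proposition \ref{prop:band}. The plant and the target at $-k$ are the complex conjugates of those at $k$, so we set $F_{-k}x=\overline{F_k\bar x}$. This gives (iii).

The space $X_F$ is the orthogonal sum of $\cH_0$, the finitely many $\cH^F_k$ with $0<|k|<K$, and the $\cH_k$ with $|k|\ge K$. The weights $\alpha^{-2}$ do not affect operator norms on the summands. Each of the finitely many controlled blocks is analytic and decays at rate $q$, by Lemma \ref{lem:mean} and by similarity to \eqref{eq:target}. The other blocks are uniformly analytic by Lemma \ref{lem:tail}. They decay at rate $\kappa\alpha\ge2\pi\kappa K\ge q$, by \eqref{eq:K}, with a common constant. The direct sum is therefore an analytic semigroup satisfying (ii). Existence and uniqueness in the stated class follow, and the conjugate symmetry keeps real data real.

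It remains to bound the pressure at $t>0$. Each $p_k=P/\alpha^2$ with $k\ne0$ is in $L^2(0,1)$ by \eqref{eq:pressure}. For $|k|\ge K$, \eqref{eq:pressure} and \eqref{eq:tail} give
\[
\|p_k(t)\|_{L^2}\le C\alpha^2(1+t^{-1})e^{-\kappa\alpha t/2}\|x_k(0)\|_k\le C_t\,\alpha^{-1}\|x_k(0)\|_k,
\]
which is square summable in $k$. At $k=0$ the pressure consists of an arbitrary constant and the uniform streamwise gradient $P_0(t)$, which is finite for $t>0$. This completes (i).
\end{proof}

\section{Conclusions}

The Fredholm design for the two-fluid channel uses two facts about the plant beyond well-posedness. At high frequency its Cauchy problem is close to that of the target, and no adjoint mode is hidden from the wall. Assumption \ref{ass:d} enters only through the second fact, and Assumption \ref{ass:sigma} only through the short waves. Whether either can be removed is not settled here.

The separation of the Stokes eigenvalues, the exact asymptotics of the capillary eigenvalue, and the example with $q_{\rm mean}<\infty$ are further results of \cite{K}. The stabilization theorem does not need them, and we have not reproved them.

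\appendix
\section{Proof of the Weak Formulation}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Define $\theta\in L^2$ by \eqref{eq:theta}, and define $P$ by \eqref{eq:mx} as a distribution on each layer. The integrand of $\fs(v,\phi)$ equals $\theta\,\overline{(\phi''-\alpha^2\phi)}+2\alpha^2m(v\bar\phi)''$. So for $\phi\in H^2_0$,
\begin{equation}\label{eq:sform}
\fs(v,\phi)=\int\theta\,\overline{(\phi''-\alpha^2\phi)}+2\alpha^2\big([mv']\bar\phi(d)+[m]v(d)\bar\phi'(d)\big).
\end{equation}
For smooth $\phi$ supported inside one layer, \eqref{eq:weak} is therefore \eqref{eq:my} in the sense of distributions. When \eqref{eq:my} holds, $P$ is $H^1$ on each layer, and then so is $\theta$ by \eqref{eq:mx}. Multiply \eqref{eq:mx} by $\bar\phi'$ and \eqref{eq:my} by $\bar\phi$, add, and integrate by parts. With \eqref{eq:sform} this gives, for $\psi=(\phi,0)$ and any $\phi\in H^2_0$,
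\[
\ip{\dot x}\psi_k+\fa(x,\psi)=\big([\theta]+2\alpha^2[m]v(d)\big)\bar\phi'(d)-\big([P]-2\alpha^2[mv']-\alpha^2s\eta\big)\bar\phi(d).
\]
The right side vanishes for all $\phi$ exactly when \eqref{eq:stress} holds.

On each layer, \eqref{eq:my} bounds $\|P'\|_{L^2}$ by the right side of \eqref{eq:pressure}. Testing \eqref{eq:mx} against a fixed bump function of integral one bounds a weighted mean of $P$ in the same way. The Poincar\'e inequality then gives \eqref{eq:pressure}. Only the boundedness of $U$ and $U'$ was used, so the argument also covers $U=0$.
\end{proof}

\end{document}
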